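# Coarse Correlated Equilibria Are Intractable in Finite-Horizon Convex Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse correlated equilibria (CCE) are the usual target of multi-agent learning because they can be computed efficiently: by backward induction in finite-horizon Markov games, and by regret minimization in concave games. Convex Markov games combine these two settings, and we show that they inherit neither guarantee. Take three players, two actions each, a finite horizon, and hinge penalties on state occupancy. Drawing one sample from any $\epsilon$-CCE is then PPAD-hard for exponentially small $\epsilon$. It remains intractable for inverse-polynomial $\epsilon$ under cryptographic assumptions. The equilibrium need not be sparse or stationary, and only deterministic Markov deviations are used. Under the same assumptions, efficient no-regret self-play is impossible, even with a known model and a central coordinator.

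## 1. Introduction

Nash equilibria are hard to compute, so multi-agent reinforcement learning usually settles for a CCE. Two methods make this work. When rewards add up over a finite horizon, one solves a linear program at each state, from the last step backwards. When losses are convex in a player's own strategy, each player runs online gradient descent.

| Horizon | Linear loss | Convex loss |
|---|---|---|
| One step | polynomial (linear program) | polynomial [1] |
| $H$ steps | polynomial (backward induction) | **intractable (this paper)** |

*Table 1. Sampling from a CCE with a fixed number of players. The three tractable cases take time polynomial in $\log(1/\epsilon)$. [1] Zinkevich (2003); Zhang et al. (2025).*

Gemp et al. (2025) introduced convex Markov games (cMGs), in which losses are convex in occupancy measures. Such losses express exploration, imitation, fairness and safety. They proved that Nash equilibria exist and named correlated and coarse correlated equilibria as an open direction. Neither method above applies to a cMG, since there is no Bellman equation and the losses are not convex in policies. This leaves open whether some other method keeps CCE within reach.

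We show that none does. The closest lower bounds for Markov games ask for a stationary CCE or a sparse one, and they disappear when that demand is dropped. Ours hold for arbitrary distributions over profiles of time-dependent policies, where the problem with linear losses is easy. The difficulty is therefore caused by convex preferences.

Section 2 defines the problem and Section 3 states the results. Section 4 describes the reduction behind them. Related work and conclusions are in Sections 5 and 6, and all proofs are in the appendices.

## 2. Coarse Correlated Equilibria of Convex Markov Games

**Definition 1.** A *finite-horizon cMG* consists of:

- players $1,\dots,n$ with finite action sets $\mathcal A_i$, whose product is $\mathcal A$;
- a finite state space $\mathcal S$ divided into $H$ layers, with an initial distribution on the first;
- a kernel $P(s'\mid s,a)$ from each layer to the next;
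- convex losses $L_i:\mathbb R^{\mathcal S\times\mathcal A}\to\mathbb R$.

**The Policy View.** A policy is a map $\pi_i:\mathcal S\to\Delta(\mathcal A_i)$. States include the time, so these are all the nonstationary Markov policies. Let $\nu^\pi(s,a)$ be the probability that profile $\pi$ visits $s$ and plays $a$ there. We write $L_i(\pi)$ for $L_i(\nu^\pi)$.

**The Occupancy Measure View.** For fixed $\pi_{-i}$, the measure $\nu^\pi$ is linear in player $i$'s marginal occupancy measure, so a best response is a convex program. Appending an absorbing state gives a game in the discounted model of Gemp et al., with layer $h$ rescaled by $(1-\gamma)\gamma^{h-1}$.

We call a cMG a *hinge game* if each loss is an explicit sum of terms $\max\{0,\text{affine function of the state visit probabilities}\}$. This is the form of the safety penalties of Gemp et al. Best responses in a hinge game are linear programs. All coefficients below are polynomially bounded, so normalizing the losses changes $\epsilon$ by a polynomial factor.

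**Definition 2.** A distribution $\rho$ over policy profiles is an *$\epsilon$-CCE* if, for every player $i$ and policy $\pi_i'$,
$$\mathbb E_{\pi\sim\rho}\,L_i(\pi)\le \mathbb E_{\pi\sim\rho}\,L_i(\pi_i',\pi_{-i})+\epsilon .$$

This is the mixed-strategy equilibrium condition of Gemp et al. with independence removed. It is also what self-play produces: the uniform distribution on a sequence of profiles with average regret $\epsilon$ is an $\epsilon$-CCE.

A *sampler* is a randomized algorithm whose output profile is distributed as an $\epsilon$-CCE. A search problem *reduces to $\epsilon$-CCE* if there is a polynomial-time map from its instances to games, and a polynomial-time decoder that turns one draw from any $\epsilon$-CCE into a solution with probability at least $1/2$.

## 3. Hardness of Equilibria

**Theorem 1.** *Every PPAD problem reduces to $\epsilon$-CCE in three-player, two-action hinge games, with $\epsilon\ge 2^{-\mathrm{poly}}$.*

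This rules out time polynomial in $\log(1/\epsilon)$, unless PPAD has polynomial-time randomized algorithms. Learning algorithms aim only for time polynomial in $1/\epsilon$. To rule that out too, we start from the problem that underlies cryptographic hardness in PPAD.

An instance of *Sink-of-Verifiable-Line* (SVL) has circuits $\mathrm{Succ}$ and $\mathrm{Ver}$, a string $v_0$, and an integer $T^*$ in binary. Put $v_i=\mathrm{Succ}^i(v_0)$. It is promised that for $0\le i\le T^*$, $\mathrm{Ver}(i,v)=1$ exactly when $v=v_i$. The task is to find $v_{T^*}$.

A *branching program* $B(x,z)$ has a register $q$ in a finite set $Q$, an initial value $q_0$, and $T$ steps. Each step reads one specified bit of $x\in\{0,1\}^\ell$ or of $z$, and updates $q$ by a table. The final $q$ determines the output bit.

An SVL instance is *keyed* if it also includes a branching program $B$ and a circuit $X$, with one more promise. For some string $z$, which is not given, $B(X(i,k),z)$ is the $k$th bit of $v_i$ for all $i$ and $k$.

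**Theorem 2.** *(a) Keyed SVL reduces to $\epsilon$-CCE in three-player, two-action hinge games, with $\epsilon\ge1/\mathrm{poly}$. (b) If Definition 2 is strengthened to allow history-dependent deviations, the same holds for all of SVL.*

**Corollary 1 (No Efficient Self-Play).** *Assume subexponentially secure indistinguishability obfuscation and one-way functions. Assume also perfectly correct leveled homomorphic encryption with $\mathsf{NC}^1$ decryption, which follows from learning with errors. Then no sampler for three-player, two-action hinge games runs in time polynomial in the game size and $1/\epsilon$. In particular, no algorithm with that running time outputs a sequence of profiles on which every player has average regret at most $\epsilon$.*

Theorem 1 carries over to the discounted model for every fixed rational $\gamma\in(0,1)$. Theorem 2 carries over with $\gamma=1-1/H$.

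## 4. From Interrogations to Games

Both theorems come from one reduction. It forces players 1 and 2 to question player 3 adaptively, inside almost every profile that a CCE draws. The answer to each question is a probability, which is read through a threshold. Fix the absolute constant $c=2^{-20012}$.

**Definition 3.** An *interrogation* consists of:

- a branching program $B(x,z)$ and thresholds $\tau_1,\dots,\tau_R\in(0,1/2]$;
- circuits giving the query $x_t(\beta)$ of round $t$ from the first $t-1$ bits of a *transcript* $\beta\in\{0,1\}^R$;
- a circuit that either accepts $\beta$ or rejects it with a *clause* $C(\beta)$, a set of at most three pairs $(t,b)\in[R]\times\{0,1\}$.

A string $z$ is a *key* if every rejected $\beta$ has some $(t,b)\in C(\beta)$ with $B(x_t(\beta),z)=b$.

A vector $p\in[0,1]^R$ is *compatible* with $\beta$ if $p_t>c\tau_t$ whenever $\beta_t=1$, and $p_t<\tau_t$ whenever $\beta_t=0$. Write $p_t^1=p_t$ and $p_t^0=1-p_t$. The interrogation has *margin* $\xi\in(0,1]$ if, for all rejected $\beta$ and compatible $p$,
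$$\sum_{(t,b)\in C(\beta)}p_t^b\le1-\xi .$$

Thus each rejection cites a clause that the key satisfies and the given answers violate.

**Theorem 3.** *Suppose we are given a PPAD instance, an interrogation that has a key, and its margin $\xi$, of total description length $N_0$. Finding either a solution of the instance or an accepted transcript reduces to $\epsilon$-CCE in three-player, two-action hinge games, with $\epsilon\ge(\xi\min_t\tau_t/N_0)^{O(1)}$.*

**High Level Approach.** A CCE constrains only averages. However, if a player with nonnegative loss has one policy that always gives loss zero, then its loss must be small in almost every drawn profile.

Players 1 and 2 are each asked to repeat their previous action, in the aggregate sense that occupancy measures can express. Playing a constant does this perfectly, but the constants must spell out a solution of the PPAD instance. A profile that reveals no solution must therefore randomize somewhere. A Markov policy cannot remember its coin, so the two players keep redrawing independently. This applies a quadratic map to the state distribution, and such maps can evaluate circuits (Appendix C).

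The circuits choose the queries. Each query routes trajectories through the branching program while player 3 supplies the bits of $z$ (Appendix D). A rejection switches on a hinge penalty for player 3. Playing the key avoids these penalties up to a small error, so rejections must be rare.

One obstacle remains. Circuits built from occupancy measures are continuous, so an answer can sit on a threshold. Following both outcomes doubles the number of transcripts in every round. Pruning them continuously would retract a simplex onto its boundary, which Brouwer's theorem forbids. Here we use the PPAD instance a second time. A map whose fixed points are hard to find gives a retraction that fails only at points that are hard to find (Appendix B).

## 5. Related Work

**Convex Markov Games.** Gemp et al. (2025) extend convex MDPs (Zahavy et al., 2021) to several agents. Efficient algorithms are known for zero-sum games (Kalogiannis et al., 2025) and common-interest games (Barakat et al., 2026). To our knowledge, the complexity of CCE in general-sum finite-horizon cMGs was open.

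**Markov Games.** Stationary Markov CCE are PPAD-hard in discounted games (Daskalakis et al., 2023; Jin et al., 2023; Farina et al., 2026), while nonstationary ones are easy. Foster et al. (2023) and Yorulmaz et al. (2026) prove hardness for sparse CCE against history-dependent deviations. Without such restrictions, even normal-form correlated equilibria can be approximated efficiently for a finite horizon and a fixed number of players (Anagnostides et al., 2026b). Corollary 1 shows that this fails for convex losses.

Lower bounds for concave games (Anagnostides et al., 2026a,c) use deviations that depend on the recommendation. Abbasi-Yadkori et al. (2013) encode a hard learning problem in adversarially chosen transitions. Our player 3 faces a related problem, but our sampler controls the opponents too, so they must be forced to act adversarially.

**Techniques.** Three-valued circuits, and the purify, sort and sample argument in Lemma 1, come from Deligkas et al. (2022). The obstruction to pruning is the one behind the impossibility of set agreement (Herlihy and Shavit, 1999). Computing with quadratic maps on distributions goes back to Arora et al. (1994), and our detectors resemble the epidemics of Angluin et al. (2008). We unbias coins as von Neumann (1951) did. SVL is due to Abbott et al. (2004) and Bitansky et al. (2015). Our use of homomorphic encryption to reach $\mathsf{NC}^1$ follows Garg et al. (2013).

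## 6. Conclusion

Correlating policies does not make general convex Markov games tractable, even over a finite horizon. Efficient learning needs further structure or a different solution concept.

Three questions remain. Our games have three players, and we do not settle the case of two. At inverse-polynomial accuracy we prove cryptographic hardness, not PPAD-hardness. Finally, a mediator whose coins are averaged inside the occupancy measure, before the loss is applied, defines a different equilibrium notion that our theorems do not cover.

## A. Theorem 3 Implies the Main Results

For a PPAD instance, let $\varphi$ be a 3-CNF on $m$ variables whose satisfying assignments encode its solutions (Cook–Levin). The problem is total, so $\varphi$ is satisfiable. Interrogations that finish early are padded with dummy rounds.

**Proof of Theorem 1.** A query encodes a prefix, and $B(x,z)=1$ exactly when $z\in\{0,1\}^m$ begins with it. We grow a prefix $w$ from the empty string. Stage $k=1,\dots,m$ asks about $w0$ and $w1$, both with threshold $t_k=(c/3)^k$.

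If one of the two recorded bits is 1, extend $w$ accordingly, preferring $w0$. Otherwise reject with the clause "$z$ does not begin with $w$, or begins with $w0$, or begins with $w1$." The first literal refers to the round that confirmed $w$ and is omitted when $k=1$. Since $ct_{k-1}=3t_k$, compatible answers give this clause a sum of at most $1-3t_k+2t_k=1-t_k$.

After stage $m$, accept if $w$ satisfies $\varphi$. Otherwise reject with "$z$ does not begin with $w$," whose sum is at most $1-ct_m$.

Every satisfying assignment is a key, the margin is $ct_m$, and an accepted transcript gives a solution. Apply Theorem 3. ∎

**Proof of Theorem 2.** (a) All thresholds are $1/2$. To *ask for* $v_i$ is to make the queries $X(i,k)$ for all $k$ and record the resulting string. Ask for $v_{T^*}$ and accept if $\mathrm{Ver}$ approves it.

Otherwise run binary search from $(i,j)=(0,T^*)$. Maintain that $v_i$ is known and that the string recorded for $j$ failed verification. When $j=i+1$, compute $v_j=\mathrm{Succ}(v_i)$. The string recorded for $j$ differs from $v_j$ in some round $t$. Reject with the clause $\{(t,1-\beta_t)\}$.

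The promised $z$ is a key. Compatibility gives $p_t^{\beta_t}>c/2$, so the margin is $c/2$. SVL reduces in polynomial time to the PPAD problem End-of-Line (Abbott et al., 2004; Bitansky et al., 2015). Apply Theorem 3 with that instance. Both possible outcomes yield $v_{T^*}$.

(b) Use the queries $x=(i,k)$. Let $B$ read every bit of $x$, ignore them, and output one bit of $z$. The proof of Theorem 3 uses the key only to provide a deviation that answers correctly on the faithful trajectories of Lemma 6. On such a trajectory, a history-dependent policy sees $x$ and can play the $k$th bit of $v_i$. The rest of the proof is unchanged. ∎

**Proof of Corollary 1.** Under the first assumption, Bitansky et al. (2015) give a samplable distribution of SVL instances that polynomial-time algorithms solve with only negligible probability. In it, $v_i$ is a counter together with a pseudorandom function of that counter, under a seed $K$ known to the generator. Encryption as in the second assumption is given by Brakerski and Vaikuntanathan (2011).

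Draw an instance, and encrypt $K$ under a fresh key pair with secret key $z$. Let $X(i,k)$ homomorphically compute an encryption of the $k$th bit of $v_i$. Let $B$ be decryption, which has a polynomial-size branching program by Barrington (1989). This instance is keyed, so an efficient sampler would find $v_{T^*}$ with probability at least $1/2$.

Success can be checked with $\mathrm{Ver}$. By semantic security, the success probability changes negligibly if we encrypt zeros in place of $K$. The resulting algorithm needs only the SVL instance, a contradiction. ∎

## B. Three-Valued Circuits Can Run an Interrogation

We use acyclic circuits whose wires take values in $\{0,1,\bot\}$, and call 0 and 1 *pure*. A *valuation* is an assignment that obeys the following rules.

- NOT exchanges 0 and 1.
- OR has at most two inputs. Its output is 1 if some input is 1, and 0 if all inputs are 0.
- PURIFY has one input and two outputs. At least one output is pure. If the input is pure, both outputs equal it.
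- A *query gate* with threshold $\tau$ has $\ell$ inputs, and the valuation attaches a number $p\in[0,1]$ to it. Its output is 1 if $p\ge\tau$, and 0 if $p\le c\tau$.

Outputs are otherwise unconstrained. AND and the constants are built from NOT and OR. Boolean circuits compute correctly on pure inputs. By induction on gates, a monotone circuit outputs $b$ if it would do so with every $\bot$ input replaced by $1-b$. Below, $[\cdot]_0^1$ denotes clipping to $[0,1]$.

**The PPAD instance as a map.** We may assume that the instance comes with a polynomial-time map $g$ from the simplex in $\mathbb R^M$ to itself, and a polynomially bounded $\Lambda$, such that $g$ is $\Lambda$-Lipschitz in $\ell_1$ and any $x$ with $\|x-g(x)\|_1\le1/\Lambda$ yields a solution.

Indeed, finding a valuation of a *cyclic* circuit of NOR and PURIFY gates, with each of its $d$ wires the output of one gate, is PPAD-complete (Deligkas et al., 2022). Define $h:[0,1]^d\to[0,1]^d$ by $[2-3\max(y_u,y_v)]_0^1$ at a NOR output, and by $[6y_u-2]_0^1$ and $[6y_u-3]_0^1$ at the two PURIFY outputs. If $\|y-h(y)\|_\infty\le1/3$, reading $[0,\frac13]$ as 0 and $[\frac23,1]$ as 1 gives a valuation. Take $M=d+1$, $y_j=\min(1,dx_j)$ and $g_j(x)=h_j(y)/d$ for $j\le d$, with the remaining mass on coordinate $M$.

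**Lemma 1.** *Let $G:[0,1]^M\to[0,1]^{M'}$ be computable in polynomial time, with a polynomial Lipschitz constant. We can construct a polynomial-size circuit with the following property. From any valuation one can compute a point $y$, agreeing with the pure inputs, such that output $k$ equals $G_k(y)$ whenever $G_k(y)\in\{0,1\}$.*

*Proof.* Let the integer $\Lambda'$ be a Lipschitz constant in $\ell_\infty$. Put $D=2M+1$ and $K=3D\Lambda'$. A tree of PURIFY gates turns input $j$ into $K$ wires, at most one of which is $\bot$. Let $n_j$ of them be 1, and set $y_j=n_j/K$.

Sort these wires with a monotone sorting network. The $t$th sorted wire is 1 for $t\le n_j$ and 0 for $t\ge n_j+2$. For each residue $s$ modulo $D$, let $y^s_j$ be $D/K$ times the number of ones in positions $t\equiv s$. Use a Boolean circuit to test whether $G_k(y^s)\ge1/2$. Output the majority of the $D$ tests, computed by a monotone circuit.

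At least $M+1$ residues differ from every $n_j+1$. For these residues all wires read are pure and $\|y^s-y\|_\infty\le D/K$. Hence $|G_k(y^s)-G_k(y)|\le1/3$. If $G_k(y)\in\{0,1\}$, a majority of the tests equal it. ∎

A *candidate* is a string of wires together with a *status* wire. We require the string to be pure whenever the status is not 0.

**Lemma 2 (Pruning).** *There is a polynomial-size circuit from $M$ candidates to $M-1$ candidates such that, in every valuation:*

1. *each output with nonzero status has the string of some input with nonzero status;*
2. *if some input has status 1, then either some output has status 1 or the valuation yields a solution of the PPAD instance.*

*Proof.* For $y\in[0,1]^M$ let
$$w(y)=\big(y-\|y\|_1\,g(y/\|y\|_1)\big)_+,\qquad w(0)=0 .$$
This map is $(2+2\Lambda)$-Lipschitz in $\ell_1$. The vector in parentheses sums to zero, so $\min_jw_j=0$. Also, $y_j=0$ implies $w_j=0$.

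For $k<M$, let $\Delta_k$ be the gap between the $k$th and $(k+1)$st largest entries of $w$. If $\Delta_k>0$, let $j_k$ be the least index among the $k$ largest entries. Then $w_{j_k}>0$, and so $y_{j_k}>0$. With $A=4\Lambda M^2$, define
$$s_k=[A\Delta_k-1]_0^1,\qquad a_{kj}=[A\Delta_k]_0^1\cdot\mathbf 1\{j=j_k\},$$
where $a_{kj}=0$ if $\Delta_k=0$. Along any segment, $j_k$ can change only where $\Delta_k=0$. So these functions have polynomial Lipschitz constants.

Apply Lemma 1 to them, with the input statuses as inputs. Output $k$ has status $s_k$, and its string is the bitwise OR over $j$ of ($a_{kj}$ AND string $j$).

If the status wire of output $k$ is nonzero, then $s_k(y)>0$. The wires $a_{kj}$ are then pure and select $j_k$, whose status is nonzero because $y_{j_k}>0$. This proves the first claim.

For the second, we have $\|y\|_1\ge1$. If $y/\|y\|_1$ is not a $1/\Lambda$-approximate fixed point, then $\sum_k\Delta_k=\max_jw_j>1/(2\Lambda M)$. So some $A\Delta_k>2$, and $s_k(y)=1$. ∎

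A *gate clause* is a set of at most three pairs $(\Gamma,b)$, where $\Gamma$ is a query gate and $b$ is a bit.

**Lemma 3.** *Given an interrogation with key $z$ and margin $\xi$, we can construct in polynomial time, without knowing $z$, a circuit $\mathcal C$ with a wire $\alpha_C$ for each gate clause $C$. In every valuation:*

1. *if $\alpha_C\ne0$, then for some $(\Gamma,b)\in C$ the input $x$ of $\Gamma$ is pure and $B(x,z)=b$;*
2. *either the valuation yields a PPAD solution or an accepted transcript, or some $C$ has $\alpha_C=1$ and $\sum_{(\Gamma,b)\in C}p_\Gamma^b\le1-\xi$.*

*Proof.* Keep $r=M-1$ candidates. Before round $t$, their strings are *records* $(\beta_1,k_1,\dots,\beta_{t-1},k_{t-1})$. Initially the records are empty and the statuses are 1.

In round $t$, candidate $k$ feeds $x_t(\beta)$ to a query gate $\Gamma_{t,k}$ with threshold $\tau_t$. The output is purified into $b$ and $b'$. If the candidate has status $s$, it gets two children:

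- one appends $(1,k)$ to the record and has status $s\wedge(b\vee b')$;
- the other appends $(0,k)$ and has status $s\wedge(\neg b\vee\neg b')$.

Then $r$ applications of Lemma 2 reduce the $2r$ children to $r$.

Call a pure record *genuine* if each gate $\Gamma_{t,k_t}$ that it names has pure input $x_t(\beta)$ and a number compatible with $\beta_t$. The first child has status 0 when $p\le c\tau_t$, and the second has status 0 when $p\ge\tau_t$. By induction, every candidate with nonzero status has a genuine record. A parent with status 1 has a child with status 1. So some final candidate has status 1, unless Lemma 2 yields a solution.

A rejected record determines a gate clause, obtained by replacing each $(t,b)\in C(\beta)$ with $(\Gamma_{t,k_t},b)$. Let $\alpha_C$ be the OR, over final candidates, of the status AND the test that the record determines $C$.

If $\alpha_C\neq0$, some genuine record determines $C$, and the first claim follows from the definition of a key. The second follows by applying the definition of margin to a final candidate with status 1. ∎

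## C. Independent Randomization Amplifies Signals

Until the end of Appendix E, the state graph is acyclic but not layered, and losses may depend on $\nu(s,a)$. Each player has actions $\{0,1\}$. The *type* of a joint action is $(a_1,a_2)$. For $i\in\{1,2\}$, the *defect* at a noninitial state $s$ is
$$\mathrm{def}_i(s)=\Big|\sum_{a:\,a_i=1}\nu(s,a)-\sum_{s',a:\,a_i=1}\nu(s',a)P(s\mid s',a)\Big| .$$
Replacing 1 by 0 gives the same number.

The *$i$-bias* of a flow of probability is the mass whose last action had $a_i=1$, minus the mass whose last action had $a_i=0$. Passing through $s$ changes this bias by $\pm2\,\mathrm{def}_i(s)$.

A *round* has two entry states, four middle states indexed by $\kappa\in\{0,1\}^2$, and two exit states. The entry and exit states carry a *flag*, 0 or 1. From the entry state with flag $b$, type $a$ leads to $\kappa=a\oplus(b,b)$. From $\kappa$, type $a'$ leads to the exit state whose flag is the OR of the two bits of $a'\oplus\kappa$. This is an OR-round, and an AND-round uses AND instead.

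A *$(\sigma,\delta)$-detector* chains three stages, each exit pair being the next entry pair:

1. $\lceil\log_2(1/\sigma)\rceil+20000$ OR-rounds;
2. $\lceil\log_2(1/\delta)\rceil$ repetitions of an OR-round followed by an AND-round;
3. one last OR-round.

The detector is *set to $b$* if each of its last four middle states leads to flag $b$ with probability at least $1-\delta$. This property depends only on $\pi_1$ and $\pi_2$.

**Lemma 4.** *Let $0<\sigma\le1$ and $0<\delta\le c\sigma$. Suppose mass $\lambda>0$ enters a detector, both its biases are at most $\lambda/5$ in absolute value, and the defects in the detector sum to at most $\delta^2\lambda$. If the fraction entering with flag 1 is at least $\sigma$, the detector is set to 1. If it is at most $c\sigma$, the detector is set to 0.*

*Proof.* Rescale so that $\lambda=1$, and put $e=\delta^2$. At every step, each of the two players puts total mass between $1/3$ and $2/3$ on each action.

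*One round.* Let $f$ be the mass entering with flag 1, and let $d=\min(f,1-f)$. Let $U_\kappa$ and $F_\kappa$ be the masses reaching $\kappa$ from flags 0 and 1. They have types $\kappa$ and $\kappa\oplus(1,1)$ respectively. So player $i$ plays $\kappa_i$ at $\kappa$ with mass $U_\kappa\pm\mathrm{def}_i(\kappa)$.

The players act independently. Up to the two defects, type $\kappa$ is therefore played there with mass $U_\kappa^2/(U_\kappa+F_\kappa)$, and its complement with mass $F_\kappa^2/(U_\kappa+F_\kappa)$. Hence the mass $f'$ leaving with flag 1 is within $e$ of $f+I$ in an OR-round, and within $e$ of $f-I$ in an AND-round, where
$$I=\sum_\kappa\frac{U_\kappa F_\kappa}{U_\kappa+F_\kappa}$$
and $0/0=0$. We claim that
$$\max\{d/18,\ d-36d^2\}\le I\le d. \tag{1}$$

The upper bound is immediate. Let $x$ and $y$ be player $i$'s probabilities of action 1 at the two entry states. The laws $\mathrm{Ber}(x)$ and $\mathrm{Ber}(1-y)$ overlap in mass $\min(x+y,2-x-y)$. This is at least $1/3$, because a convex combination of $x$ and $y$ lies in $[\frac13,\frac23]$. Both $U$ and $F$ are product measures, so $I\ge\frac12\sum_\kappa\min(U_\kappa,F_\kappa)\ge d/18$.

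If $f\le1/6$, then every $U_\kappa\ge(1/3-f)^2\ge1/36$. Thus $I\ge f-\sum_\kappa F_\kappa^2/U_\kappa\ge f-36f^2$. The case $1-f\le1/6$ is symmetric, and otherwise $d-36d^2<0$. This proves (1).

*Stage 1.* The quantity $f+e$ at most doubles in each round. Starting from $f\le c\sigma$, the stage therefore ends with $f\le2^{20002}c<10^{-3}$.

Now start from $f\ge\sigma$. While $\sigma\le f\le1/100$, we have $f'\ge2f-37f^2$, and so $1/f'\le1/(2f)+12$. Hence $f$ exceeds $1/100$ within $\lceil\log_2(1/\sigma)\rceil$ rounds. The lower bound $f+d/18-e$ on $f'$ is increasing in $f$, and is at least $f+1/20000$ on $[0.01,0.999]$. So the stage ends with $f\ge0.999$.

*Stage 2.* Now $f$ is at distance $d\le10^{-3}$ from the intended bit. By (1), each pair of rounds leaves distance at most
$$\max\{36(2d+e)^2+e,\ 72d^2+3e\}\le d/2+3e .$$
So the stage ends with $d\le10^{-3}\delta+6e$.

*Stage 3.* Each middle state has mass at least $1/36$, and at most $2d+e$ leaves with the wrong flag. Finally, $36(2d+e)\le\delta$. ∎

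## D. The Game

Take $\mathcal C$ from Lemma 3 and $\varphi$ from Appendix A. Implement a PURIFY gate on $u$ by the two outputs $\mathrm{OR}(u)$ and $\neg\mathrm{OR}(\neg u)$. Let $N\ge1/c$ bound $m^2$, $\ell$, $T$, $|Q|$, the number of gates and the total number of gate inputs. Set
$$\eta=\frac{\xi\min_t\tau_t}{N^{10}},\quad\theta=\eta^3,\quad\delta=\eta^5,\quad e=\eta^{13},\quad\epsilon=\eta^{14},\quad\lambda_0=\frac{\eta}{2N^2},\quad\sigma_0=\frac{\theta\lambda_0}{2\ell}.$$
Any probability not assigned below goes to a terminal state.

**Copies.** The game has one copy of the construction for each $J=(j_1,j_2)\in[m]^2$. It starts at a uniformly random root $r_J$. There, types 00 and 11 lead to a state $r_J'$. At $r'_J$, types 01 and 10 lead to the *hub* of the copy. Let $\omega_J$ be the probability of visiting the hub.

**Gates.** Each OR gate has a $(1/(2N),\delta)$-detector. Each query gate with threshold $\tau$ has a *program gadget*, all of whose output enters an $(\ell\tau/N,\delta)$-detector.

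For each use of a wire, nature sends a fraction $1/N$ of the flow leaving the wire's detector to the gate that uses it. The flag is kept, or flipped if the wire is negated. The hub sends flow with flag 0 to each gate's detector, with the fixed probability that brings that detector's total mass to $\omega_J/N$.

The *signal* of a wire is the fraction of its flow that has flag 1. For a query gate $\Gamma$, let $p_\Gamma$ be the fraction leaving its gadget with flag 1.

**Program gadgets.** At each step of $B$, a trajectory is in a *cell* given by a register value $q$ and a *label* $(j,b)\in[\ell]\times\{0,1\}$. A trajectory arriving from input wire $j$ with flag $b$ starts with $q_0$ and label $(j,b)$. A step that reads a bit of $z$ updates $q$ using player 3's action. This is the only place where her action matters. A step that reads $x_{j^*}$ has three parts.

1. With probability $\eta$, nature redraws $q$ uniformly.
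2. If the label is $(j^*,1)$, then with probability $\theta$ nature redraws the label uniformly and gives the trajectory flag 1. All other trajectories get flag 0.
3. The trajectory enters a $(\sigma_0,\delta)$-detector reserved for this step, register value and label. The exit flag is used as the bit that updates $q$.

At the end, the trajectory leaves the gadget with the program's output as its flag.

**Losses.** Roots have fixed mass, so $\pi_i(1\mid r_J)$ is linear in $\nu$. Write $y^i_j=\pi_i(1\mid r_{(j,j)})$, and give a negated variable the value $1-y^i_j$. For $i\in\{1,2\}$, let
$$L_i=\sum_s\mathrm{def}_i(s)+\sum_J\big|\pi_i(1\mid r_J)-y^i_{j_i}\big|+\sum_{\text{clauses of }\varphi}\Big(1-\sum_{\text{literals}}\text{value under }y^i\Big)_+ ,$$
where $s$ ranges over all states except the roots and the terminal state. Let
$$L_3=\sum_J\sum_C\ \omega_J\Big(\mathrm{signal}(\alpha_C)-\sum_{(\Gamma,b)\in C}p_\Gamma^b\Big)_+ ,$$
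where each term is evaluated in copy $J$.

The products of $\omega_J$ with a signal or with $p_\Gamma^b$ are fixed multiples of state visit probabilities. So all three losses are sums of hinges. Also, $0\le L_3\le N$ under all policies.

In the next two lemmas, fix a profile with $L_1+L_2\le e$ and a copy with $\omega_J\ge\eta$.

**Lemma 5.** *Give each gate's output the value to which its detector is set, or $\bot$ if there is none. Together with the numbers $p_\Gamma$, this is a valuation of $\mathcal C$.*

*Proof.* Only types 00 and 11 enter $r_J'$. So the masses of types 10 and 01 played there differ by at most $e$, and both biases entering the hub are at most $e$ in absolute value.

Routing among the hub, the gates' detectors and whole gadgets ignores flags and actions. A bias created in one of these components reaches another multiplied by a probability. Hence the bias entering or leaving each of them is at most $3e$ in absolute value. Each gate's detector has mass at least $\eta/N$, so Lemma 4 applies to it.

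At an OR gate, the fraction entering with flag 1 is the sum of the input signals divided by $N$. The gate is set to 1 if some signal is at least $1/2$, and to 0 if all signals are at most $\delta$. A wire with value $b$ has signal within $\delta$ of $b$, which gives the OR rule. The PURIFY rule follows as well, since either a signal or its complement is at least $1/2$. At a query gate the fraction entering with flag 1 is $\ell p_\Gamma/N$, which gives the last rule. ∎

**Lemma 6.** *Suppose the input $x$ of a query gate is pure. Let player 3 switch to any policy, even a history-dependent one. Then all but a fraction $2N\eta$ of the trajectories through its gadget are faithful: their register is never redrawn, and they read every bit of $x$ correctly.*

*Proof.* Call the labels $(j,x_j)$ *right* and the others *wrong*. We first work under the original profile. We show, by induction over the steps, that every detector with a right label is set to the bit $x_{j^*}$ that its step reads. Masses are measured relative to the gadget's total, which is at least $\eta/N^2$.

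*Masses.* Each step redraws labels on at most a $\theta$ fraction of any flow. So the wrong labels always have total mass at most $\delta+N\theta\le2N\theta$, and each right label has mass at least $1/(2N)$. After part 1 of a step, each cell with a right label has mass at least $\lambda_0$. Its detector receives mass at least $\lambda_0/2$.

*Flags.* If $x_{j^*}=1$, the label $(j^*,1)$ is right. Every detector of the step then receives flag-1 mass at least $\theta\lambda_0/(2\ell)=\sigma_0$, out of a total of at most 1. If $x_{j^*}=0$, that label is wrong, and the flag-1 fraction at a detector with a right label is at most
$$\frac{\theta\cdot2N\theta/(2\ell)}{\lambda_0/2}=16N^5\eta\,\sigma_0\le c\sigma_0 .$$

*Biases.* Fix $i\in\{1,2\}$, and track the sum of the absolute $i$-biases over the current cells or detectors.

- The input flows contribute at most $\delta$, by the bound $3e$ in Lemma 5. Splitting them by flag adds at most $2\delta$.
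- All defects together add at most $\delta$.
- Moves by nature or player 3 add nothing, because at each state they are independent of the type played.
- At each earlier step, the detectors with right labels sent all but a $\delta$ fraction of their flow to one exit. This adds at most $2\delta$. Those with wrong labels add at most their mass, $2N\theta$.

The sum is therefore at most $4\delta+N(2\delta+2N\theta)\le\lambda_0/10$.

A detector with a right label has absolute mass at least $\eta^3$, and $e=\delta^2\eta^3$. Also $\delta\le c\sigma_0$. So Lemma 4 applies and completes the induction.

Now let player 3 switch. All detectors keep their settings. A trajectory starts with a wrong label with probability at most $\delta$. While its label is right, each step redraws its register, redraws its label or misreads a bit with probability at most $\eta+\theta+\delta$. The total is at most $\delta+N(\eta+\theta+\delta)\le2N\eta$. ∎

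## E. Proof of Theorem 3

Let $\rho$ be an $\epsilon$-CCE. We use one deterministic deviation for each player.

**Players 1 and 2 have small loss.** Let $y^*$ satisfy $\varphi$. Player $i\in\{1,2\}$ can play $y^*_{j_i}$ at every state of copy $J$. This gives $L_i=0$ against all opponents. Hence $\mathbb E_\rho[L_1+L_2]\le2\epsilon$. Call a profile *good* if $L_1+L_2\le e$. By Markov's inequality, a draw from $\rho$ is good with probability at least $1-2\eta$.

**Player 3 has small loss.** Let $\pi_3^z$ play the bits of the key $z$, and let $\pi$ be good. We bound $L_3(\pi_3^z,\pi_{-3})$. The deviation does not change any $\omega_J$. Copies with $\omega_J<\eta$ contribute at most $N^2\eta$ in total.

In any other copy, take the valuation that Lemma 5 gives for $\pi$. If $\alpha_C=0$, its signal remains at most $\delta$ after the deviation. If $\alpha_C\ne0$, Lemma 3 gives a pair $(\Gamma,b)\in C$ with pure input $x$ and $B(x,z)=b$. By Lemma 6, $p_\Gamma^b\ge1-2N\eta$ after the deviation. In both cases the term for $C$ is at most $2N\eta\,\omega_J$.

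Thus $L_3(\pi_3^z,\pi_{-3})\le3N^2\eta$ for good $\pi$. The CCE condition now gives
$$\mathbb E_\rho L_3\le3N^2\eta+2\eta N+\epsilon\le4N^2\eta. \tag{2}$$

**Small losses reveal a solution.** The decoder rounds $y^1$ and $y^2$ and tests them on $\varphi$. In every copy it also computes the wire values, and tests the final records and the points $y/\|y\|_1$ from the pruning circuits. Suppose that $\pi$ is good and all these tests fail.

If every coordinate of $y^i$ were within $1/4$ of $\{0,1\}$, a clause violated by its rounding would contribute at least $1/4$ to $L_i$. So for $i=1,2$, some coordinate $y^i_{j_i}$ lies in $(1/4,3/4)$.

Take $J=(j_1,j_2)$. Both probabilities $\pi_i(1\mid r_J)$ lie in $[1/5,4/5]$. Types 00 and 11 therefore enter $r_J'$ with masses $U,F\ge1/(25N)$, and
$$\omega_J\ge\frac{2UF}{U+F}-e\ge\frac1{30N}\ge\eta .$$
By Lemmas 5 and 3, some $C$ in this copy has $\alpha_C=1$ and $\sum_{(\Gamma,b)\in C}p_\Gamma^b\le1-\xi$. Hence
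$$L_3(\pi)\ge\frac{\xi-\delta}{30N}\ge\frac{\xi}{60N}.$$

By (2), this event has probability at most $240N^3\eta/\xi$. The decoder therefore fails with probability at most $2\eta+240N^{-7}<1/2$.

**Form and size of the game.** Route each transition out of $(s,a)$ through a new state that records $(s,a)$. Then add waiting states until the graph is layered. Actions at the new states are ignored, and the losses keep their meaning on the original graph. Each $\nu(s,a)$ is now a state visit probability, so the result is a hinge game.

Detectors have $O(\log(1/\eta))$ states. The game thus has size polynomial in $N$ and $\log(1/\eta)$, and $\epsilon=\eta^{14}$ satisfies the stated bound. ∎
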